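\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Iso}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\ES}{\operatorname{ES}}

\begin{document}

\title{Nearly loss-independent regression for means, quantiles, variance and expected shortfall}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the regression models in which every sample has one fit that is optimal up to $\delta$ for a whole class of normalized Lipschitz consistent losses. The models are assumed to take values in a fixed compact set and to contain the constant functions. For means, quantiles and expectiles, such a model is close to the set of all increasing functions for some preorder. For (Value-at-Risk, Expected Shortfall), with fitted values that the pair can attain, it is close to the set of all functions that are constant on the cells of one partition. For (mean, variance), order restrictions are possible, but on the mean only where the variance is held constant. The distance is bounded by a constant times a power of $\delta$, uniformly over all covariate spaces, and the converse statements hold.
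\end{abstract}

\section{Introduction}

In a regression problem one chooses a set $M$ of functions on a covariate space $\Z$, the model, and fits it to observations by minimizing an average loss over $M$. If the fit is to describe a conditional functional $T$, the loss should be consistent for $T$, that is, its expectation under any relevant distribution $Q$ should be minimized at $T(Q)$ \citep{Gneiting2011}. This leaves infinitely many losses to choose from, and in finite samples or under misspecification they usually produce different fits \citep{Patton2020}. Isotonic regression is the well-known exception. If $M$ consists of all increasing functions on a partially ordered set and $T$ is a mean, a quantile or an expectile, then one fit is simultaneously optimal for all the usual consistent losses \citep{Barlow1972,Brummer2013,Jordan2019}.

The variance and the expected shortfall $\ES_\alpha$ have elicitation complexity two. They admit no strictly consistent loss, but the pairs $(\E,\var)$ and $(q_\alpha,\ES_\alpha)$ do, where $q_\alpha$ is the $\alpha$-quantile or Value-at-Risk \citep{Fissler2016,Frongillo2021}. \citet{MZ2021} studied these pairs under a monotonicity constraint on each component. They showed that a simultaneously optimal fit need not exist, and in their simulations it rarely did for large samples. This raises two questions. Would some other constraint restore simultaneous optimality? And are there substantially different models in which one fit is always \emph{nearly} optimal for all losses? In applications, such a model would serve just as well.

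In this article, we answer both questions for models that take values in a fixed compact set and contain the constant functions. No convexity, smoothness or parametrization is assumed. Let $\delta(M)$ be the error with which one fit from $M$ can be optimal for all losses in a normalized Lipschitz class, in the worst case over samples with bounded responses. We prove that
\begin{equation}\label{eq:intro}
C^{-1}\,\delta(M)\;\le\;\inf_N d(M,N)\;\le\;C\,\delta(M)^{\gamma},
\end{equation}
where $d$ is a distance of Hausdorff type, $C$ and $\gamma>0$ depend only on the functional, and $N$ runs through the following models.
\begin{itemize}
\item For means, quantiles and expectiles, $N$ is the set of all increasing functions for a preorder on $\Z$.
\item For $(\E,\var)$, with losses of the form used by \citet{MZ2021}, each component is increasing for a preorder of its own. The means at two points may be ordered only if the variances at these points are required to be equal.
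\item For $(q_\alpha,\ES_\alpha)$, with fitted values that the pair can attain, $N$ is the set of all functions that are constant on the cells of a partition.
\end{itemize}
Thus, among these models, Value-at-Risk and expected shortfall can be fitted without choosing a loss only by binning, even if a small error is tolerated.

The main point of \eqref{eq:intro} is that it does not depend on $\Z$. We will see that a small value of $\delta(M)$ allows one to form the intersection or union of two superlevel sets within the model, up to a small error. However, the number of such operations needed to reach all increasing functions grows with $\Z$, and the errors accumulate. Without constant functions this really happens: Example \ref{ex:constants} has arbitrarily small $\delta(M)$ and is far from every isotonic model. We regard the approximate intersections and unions as unreliable logical gates and correct their errors by the method of \citet{vonNeumann1956}, with a series-parallel circuit as in \citet{Moore1956}. The minimax theorem turns average errors into pointwise error probabilities, as it does in boosting \citep{Freund1996}.

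Earlier negative results concern particular models, such as parametric models \citep{Patton2020}, unimodal regression \citep[Section 5]{Jordan2019} and the monotone pairs above. For a different family of losses, the convex functions of the residual, \citet{Kruglyak2016} characterized the compact convex sets with exact common minimizers; see \citet[Theorem 2.2]{Kirisits2019}. In learning theory, a predictor that is nearly optimal for many losses is called an omnipredictor \citep{Gopalan2022}. It is usually allowed to leave the model, and \citet{Hu2024} ask when it can be chosen inside. Our results address a version of this question in which predictions are not post-processed. We are not aware of an earlier bound of the form \eqref{eq:intro}, or of an earlier classification for the two pairs when $\delta(M)=0$.

The article has four further sections. Section \ref{sec:prelim} defines $\delta$, $d$ and the classes of losses. Section \ref{sec:one} treats one-dimensional functionals, and Section \ref{sec:two} treats the two pairs. Section \ref{sec:examples} contains consequences for models of finite capacity and examples on the limits of the results.

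\section{Preliminaries}\label{sec:prelim}

Let $\Z$ be any nonempty set. A \emph{sample} is a finitely supported probability distribution $P$ of a covariate $Z\in\Z$ and a response $Y$, which lies in an interval specified below. The letter $\mu$ always denotes a finitely supported probability measure on $\Z$, and $\mu(f)$ is the integral of $f$.

\begin{definition}
Let $\mathcal S$ be a class of losses and $M$ a model. A fit $m\in M$ is \emph{$\delta$-optimal} for the sample $P$ if
\[
\E_P S(m(Z),Y)\le \E_P S(g(Z),Y)+\delta\quad\text{for all } g\in M,\ S\in\mathcal S .
\]
The \emph{defect} $\delta(M)$ is the infimum of all $\delta$ such that every sample has a $\delta$-optimal fit in $M$.
\end{definition}

We compare two models by the asymmetric quantity
\[
d(M,N)=\max\Big\{\sup_{f\in M}\inf_{g\in N}\sup_{z}|f(z)-g(z)|,\ \ \sup_{g\in N}\sup_{\mu}\inf_{f\in M}\mu(|f-g|)\Big\},
\]
where $|x|=|x_1|+|x_2|$ for $x\in\R^2$. It is small if every member of $M$ is uniformly close to $N$, and every member of $N$ can be approximated from $M$ under every covariate distribution.

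\begin{lemma}\label{lem:lip}
If all losses in $\mathcal S$ are $\Lambda$-Lipschitz in the fitted value, then $|\delta(M)-\delta(N)|\le2\Lambda\, d(M,N)$.
\end{lemma}
\begin{proof}
Fix a sample with covariate distribution $\mu$ and let $d'>d(M,N)$. Each member of either model is within $d'$ in $L^1(\mu)$ of a member of the other. Exchanging both the fit and its competitor changes a loss difference by at most $2\Lambda d'$.
\end{proof}

We describe a one-dimensional functional by an identification function $V(\eta,y)$, which is increasing and left-continuous in $\eta$. We assume that there are $p\ge0$ and $\kappa\in(0,1]$ with
\begin{equation}\label{eq:V}
\kappa|\eta-y|^p\le \operatorname{sign}(\eta-y)\,V(\eta,y)\le|\eta-y|^p\quad\text{for }\eta\ne y .
\end{equation}
This holds with $p=0$ for the $\alpha$-quantile, $V=\one\{\eta>y\}-\alpha$. It holds with $p=1$ for the mean, $V=\eta-y$, and for the $\alpha$-expectile, $V=|\one\{\eta>y\}-\alpha|(\eta-y)$. Here $\alpha\in(0,1)$. The elementary losses of \citet{Ehm2016} are
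\[
S_{\eta,1}(x,y)=(\one\{\eta\le x\}-\one\{\eta\le y\})V(\eta,y).
\]
Such a loss equals $|V(\eta,y)|$ if exactly one of $x,y$ is at least $\eta$, and zero otherwise. \emph{For one-dimensional functionals, responses and fitted values lie in $[0,1]$, and $\mathcal S$ consists of the losses}
\begin{equation}\label{eq:class1}
\int_0^1S_{\eta,1}(x,y)k(\eta)\diff\eta,\qquad 0\le k\le1 .
\end{equation}
They are consistent and $1$-Lipschitz in $x$.

A preorder $\preceq$ is a reflexive and transitive relation. We write $z\sim z'$ if $z\preceq z'\preceq z$, and we call $g$ increasing if $z\preceq z'$ implies $g(z)\le g(z')$. The set of increasing functions $\Z\to[0,1]$ is denoted by $\Iso(\preceq)$. We need the following known result.

\begin{proposition}[{\citealp[Section 4]{Jordan2019}}]\label{prop:JMZ}
Fix a preorder, a compact interval and a sample with real responses. Among the increasing functions with values in the interval, there is one that minimizes $\E_PS_{\eta,1}(g(Z),Y)$ for all $\eta\in\R$. In particular, $\delta(\Iso(\preceq))=0$.
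\end{proposition}

The reference treats finite partially ordered sets and has no bounds. To obtain this version, identify equivalent sample points and truncate the solution to the interval, which does not change its superlevel sets at the thresholds that matter. Then assign to $z\in\Z$ the largest fitted value at a sample point $z'\preceq z$, or the left endpoint if there is no such point.

Now consider a pair $(T,\underline L)$, where $L$ is a loss that elicits $T$ and $\underline L(Q)=\inf_x\E_QL(x,Y)$ is its Bayes risk. Fitted values $x=(x_1,x_2)$ lie in a set $\A\subseteq[0,1]\times I$, where $I$ is an interval of length one. Both are specified in the two examples below. Put
\[
S_{\eta,2}(x,y)=\one\{x_2\le\eta\}\,(L(x_1,y)-\eta).
\]
Up to the sign of $\eta$ and an additive constant, these are the second elementary losses of \citet[Lemma 2.1]{MZ2021}; see also \citet{Ziegel2020}. \emph{For pairs, responses lie in $[-1,2]$, and $\mathcal S$ consists of the consistent losses}
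\begin{equation}\label{eq:class2}
\int_0^1S_{\eta,1}(x_1,y)k_1(\eta)\diff\eta+\int_IS_{\eta,2}(x,y)k_2(\eta)\diff\eta,\qquad0\le k_1,k_2\le1 .
\end{equation}
We call the choice $(k_1,k_2)=(1,0)$ the \emph{first loss} and $(k_1,k_2)=(0,1)$ the \emph{second loss}.

Suppose that $Q$ has Bayes risk $r\in I$, and let $D(x_1)=\E_QL(x_1,Y)-r\ge0$ be its excess loss. Up to a term that does not depend on $x$,
\begin{equation}\label{eq:decomp}
\E_Q\int_IS_{\eta,2}(x,Y)k(\eta)\diff\eta=B_k(x_2,r)+h_k(x_2)D(x_1).
\end{equation}
Here $h_k(x_2)=\int_I\one\{x_2\le\eta\}k(\eta)\diff\eta\in[0,1]$, and $B_k(x_2,r)$ is the integral of $|\eta-r|k(\eta)$ over the interval between $x_2$ and $r$. Thus the $B_k$ are the losses \eqref{eq:class1} for the mean, translated to $I$, and $B_1(x_2,r)=(x_2-r)^2/2$.

For each pair, we also fix a distribution $Q_{t,r}$ on $[-1,2]$ at which the pair takes a prescribed value $(t,r)\in\A$.

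\begin{example}\label{ex:var}
For $(\E,\var)$ we have $L(x,y)=(x-y)^2$, and we take $I=[0,1]$ and $\A=[0,1]^2$. Let $Q_{t,r}$ be uniform on $t\pm\sqrt r$. Its Bayes risk is $r$ and its excess loss is $D(x)=(x-t)^2$.
\end{example}

\begin{example}\label{ex:es}
For $(q_\alpha,\ES_\alpha)$ we use $L(x,y)=\alpha^{-1}\one\{y\le x\}(x-y)-x$, so that $\ES_\alpha$ is minus the mean of the lower $\alpha$-tail. Since $L(x,y)\ge-x$, every distribution satisfies $\ES_\alpha\ge-q_\alpha$. Accordingly, we take $I=[-1,0]$ and
\[
\A=\{x\in[0,1]\times I:\ x_2\ge-x_1\}.
\]
Given $0<\varepsilon\le\varepsilon_0=(1-\alpha)/2$, let $Q_{t,r}$ put the masses $\alpha(1-\varepsilon)$, $2\alpha\varepsilon$ and $1-\alpha(1+\varepsilon)$ on the points
\[
s=-r-\frac{\varepsilon(t+r)}{1-\varepsilon},\qquad t,\qquad 2 .
\]
Then $-1\le s\le-r\le t$. The expected loss at $t$ is $(1-\varepsilon)(t-s)-t=r$, and it has slopes $-1$, $-\varepsilon$ and $\varepsilon$ on $(-\infty,s)$, $(s,t)$ and $(t,2)$. Hence the Bayes risk is $r$. On $[0,1]$, the excess loss is $1$-Lipschitz and satisfies
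\begin{equation}\label{eq:flat}
\varepsilon|x-t|\le D(x)\le|x-t|,\qquad D(x)\le\varepsilon\ \text{ if }(x,r)\in\A .
\end{equation}
Unless stated otherwise, $\varepsilon=\varepsilon_0$.
\end{example}

In both examples, the first loss is a positive multiple of $L(x_1,y)$ plus a function of $y$. The losses \eqref{eq:class2} are Lipschitz in $x$, with a constant that depends at most on $\alpha$. Moreover, $\A$ contains $\{1\}\times I$, and a point of $\A$ stays in $\A$ when its coordinates are increased within $[0,1]\times I$. Other ranges are obtained by an affine transformation of the response.

\section{Elicitable functionals}\label{sec:one}

\subsection{General results}

In this section, $C$ denotes constants that depend only on $\kappa$ and $p$ in \eqref{eq:V}.

\begin{theorem}\label{thm:one}
Assume \eqref{eq:V}, and let $M\subseteq[0,1]^{\Z}$ contain the constant functions $0$ and $1$. Let $\delta(M)$ be its defect for the losses \eqref{eq:class1}. There is a preorder $\preceq$ on $\Z$ with the following properties.
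\begin{enumerate}
\item[(a)] For every $f\in M$ there is $f^*\in\Iso(\preceq)$ with $f\le f^*\le f+C\delta(M)^{1/(p+2)}$.
\item[(b)] For every $g\in\Iso(\preceq)$ and every $\mu$,
\[
\inf_{f\in M}\mu(|f-g|^{p+1})\le C\delta(M)^{1/(p+2)}.
\]
\end{enumerate}
In particular, $d(M,\Iso(\preceq))\le C\delta(M)^{1/((p+1)(p+2))}$. Conversely, $\delta(M)\le2\,d(M,\Iso(\preceq))$ for every preorder.
\end{theorem}

The exponent in the bound on $d$ is $1/2$ for quantiles and $1/6$ for means and expectiles. We derive the theorem from a version that involves only short intervals of thresholds.

\begin{proposition}\label{prop:local}
Assume \eqref{eq:V}. There is $c_0=c_0(\kappa,p)>0$ with the following property. Let $\beta,\omega\in(0,c_0]$, with $1/\omega$ an integer, and let $M\subseteq[0,1]^{\Z}$ contain $0$ and $1$. Suppose that every sample has a fit $m\in M$ with
\begin{equation}\label{eq:H}
\E_P\int_JS_{\eta,1}(m(Z),Y)\diff\eta\le\E_P\int_JS_{\eta,1}(g(Z),Y)\diff\eta+\beta\omega^{p+1}
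\end{equation}
for all $g\in M$ and all intervals $J\subseteq[0,1]$ of length at most $\omega$. Then
\begin{equation}\label{eq:order}
z\preceq z'\quad\Longleftrightarrow\quad f(z)-f(z')\le1/2\ \text{ for all }f\in M
\end{equation}
defines a preorder. For $f\in M$, the increasing function $f^*(z)=\sup_{z'\preceq z}f(z')$ satisfies $f\le f^*\le f+5\omega$. For all $g\in\Iso(\preceq)$ and all $\mu$,
\[
\inf_{f\in M}\mu(|f-g|^{p+1})\le C(\beta+\omega).
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:one}]
The converse follows from Lemma \ref{lem:lip} and Proposition \ref{prop:JMZ}. For (a) and (b) we may assume that $\delta(M)$ is below a small constant, since otherwise they hold for any preorder with a large $C$. Take $\delta$ slightly larger than $\delta(M)$, and put $1/\omega=\lfloor\delta^{-1/(p+2)}\rfloor$ and $\beta=\omega$. Then $\delta\le\beta\omega^{p+1}$, so every $\delta$-optimal fit satisfies \eqref{eq:H}. Also $\omega\le2\delta^{1/(p+2)}$. Apply Proposition \ref{prop:local} and let $\delta\downarrow\delta(M)$, noting that $\preceq$ and $f^*$ do not depend on $\delta$. The bound on $d$ follows by Jensen's inequality.
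\end{proof}

For quantiles, the dependence becomes linear if optimality is measured by the elementary losses themselves, that is, by the vertical distance in a Murphy diagram. Example \ref{ex:rates} shows that this rate is optimal.

\begin{corollary}\label{cor:murphy}
Assume \eqref{eq:V} with $p=0$, and let $M\subseteq[0,1]^{\Z}$ contain $0$ and $1$. Let $\delta^*(M)$ be its defect for the class $\{S_{\eta,1}:\eta\in[0,1]\}$. Then $d(M,\Iso(\preceq))\le C\delta^*(M)$ for some preorder.
\end{corollary}
\begin{proof}
We may assume $\delta^*(M)<c_0$. Condition \eqref{eq:H} holds for every $\beta>\delta^*(M)$ and every $\omega$. Let $\beta\downarrow\delta^*(M)$ and $\omega\downarrow0$ in Proposition \ref{prop:local}.
\end{proof}

\subsection{Intersections and unions of superlevel sets}

For the rest of this section we work under the assumptions of Proposition \ref{prop:local}. Define
\[
G=6^p/\kappa,\quad\Gamma=6G,\quad\tau=(3\Gamma)^{-7},\quad\ell=\lceil3/\tau\rceil,\quad\lambda=(3\ell G/\tau+1)\beta/\kappa .
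\]
Then $\lambda\le C\beta$, and the other four numbers depend only on $\kappa$ and $p$. We take $c_0$ so small that $\omega\le1/20$ and $\lambda\le\tau/(6\Gamma)$.

Fix a finite set $F\subseteq\Z$. For $\theta\in\Theta=[\omega,1-2\omega]$ let $J_\theta=[\theta,\theta+\omega]$, and for $f\in M$ let
\[
f_\theta(z)=\frac1\omega\int_{J_\theta}\one\{f(z)\ge\eta\}\diff\eta,\qquad z\in F .
\]
Let $K_\theta\subseteq[0,1]^F$ be the closed convex hull of $\{f_\theta:f\in M\}$. One may think of an element of $K_\theta$ as the inclusion probabilities of a random superlevel set. Each $K_\theta$ contains the constant vectors $0$ and $1$. We call $\theta,\theta'\in\Theta$ \emph{adjacent} if $3\omega\le|\theta-\theta'|\le4\omega$.

The next lemma provides substitutes for the intersection and the union of two independent random sets. All inequalities are pointwise on $F$.

\begin{lemma}\label{lem:gate}
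Let $\theta<\theta'$ be adjacent, $a\in K_\theta$ and $b\in K_{\theta'}$.
\begin{enumerate}
\item[(a)] There is $c\in K_{\theta'}$ with
\[
c\le\lambda+\tau(a+b)+\Gamma ab,\qquad1-c\le\lambda+\Gamma(2-a-b).
\]
\item[(b)] There is $c\in K_{\theta}$ with
\[
1-c\le\lambda+\tau(2-a-b)+\Gamma(1-a)(1-b),\qquad c\le\lambda+\Gamma(a+b).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The bounds are affine in $a$ and in $b$ separately, and $K_{\theta'}$ is compact and convex. So it suffices to treat $a=f_\theta$ and $b=g_{\theta'}$ with $f,g\in M$.

Divide the middle third of $J_\theta$ into $\ell$ intervals of length $\omega/(3\ell)$, and let $J$ be one of them. Put
\[
F_0=\{z\in F:f(z)\le\inf J\},\qquad F_1=\{z\in F:f(z)\ge\sup J\}.
\]
On $F_0\cup F_1$, define a response $y$ and a target $u$ by
\[
(y(z),u(z))=\begin{cases}
(\theta-\omega,\,0), & z\in F_0,\\
(\theta+2\omega,\,0), & z\in F_1,\ b(z)<1/2,\\
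(\theta'+2\omega,\,1), & z\in F_1,\ b(z)\ge1/2 .
\end{cases}
\]
The responses lie in $[0,1]$, at distance between $\omega$ and $6\omega$ from every $\eta\in J_\theta\cup J_{\theta'}$. For these $\eta$ we therefore have $\kappa\omega^p\le|V(\eta,y(z))|\le6^p\omega^p$. Moreover, $y(z)$ lies above $J_{\theta'}$ if $u(z)=1$ and below it if $u(z)=0$.

Let $\mu$ be a probability measure on $F_0\cup F_1$. Give the observation $(z,y(z))$ the weight $(\tau/G)\mu(z)$ if $z\in F_0$ and $\mu(z)$ if $z\in F_1$. Let $m$ satisfy \eqref{eq:H} for the normalized sample. The total weight is at most one, so \eqref{eq:H} also holds with the original weights.

First use \eqref{eq:H} on $J$ with the competitor $f$, whose loss there is zero. If $z\in F_0$ and $m_{\theta'}(z)>0$, then $m(z)>\sup J$, so the loss of $m$ at $z$, integrated over $J$, is at least $\kappa\omega^{p+1}/(3\ell)$. Hence
\[
\mu(\one_{F_0}m_{\theta'})\le\frac{3\ell G\beta}{\kappa\tau}.
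\]
Next use \eqref{eq:H} on $J_{\theta'}$ with the competitor $g$. Dropping the loss of $m$ on $F_0$ and dividing by $\kappa\omega^{p+1}$ gives
\[
\mu(\one_{F_1}|m_{\theta'}-u|)\le G\mu(\one_{F_1}|b-u|)+\tau\mu(\one_{F_0}b)+\beta/\kappa .
\]
The sum of the two inequalities is
\[
\mu(|m_{\theta'}-u|)\le\mu(q),\qquad q=\lambda+\tau b\one_{F_0}+G|b-u|\one_{F_1}.
\]
Since $u$ takes only the values $0$ and $1$, the expression $\mu(|c-u|-q)$ is affine in $c\in K_{\theta'}$, and it is linear in $\mu$. By the minimax theorem there is $c^J\in K_{\theta'}$ with $|c^J-u|\le q$ on $F_0\cup F_1$. If this set is empty, take any $c^J\in K_{\theta'}$. Thus
\begin{align*}
c^J&\le\lambda+\tau b &&\text{on }F_0,\\
c^J&\le\lambda+2Gb,\quad 1-c^J\le\lambda+2G(1-b)&&\text{on }F_1 .
\end{align*}
On $F_1$ we also used $1\le2b$ where $u=1$, and $1\le2(1-b)$ where $u=0$.

Let $c$ be the average of the $\ell$ vectors $c^J$, and fix $z\in F$. The proportion of intervals $J$ for which $z\in F_1$ is at most $\one\{a(z)\ge1/3\}\le3a(z)$. The proportion for which $z\notin F_1$ is at most $\one\{a(z)\le2/3\}\le3(1-a(z))$. The proportion for which $z\notin F_0\cup F_1$ is at most $\one\{a(z)\ge1/3\}/\ell\le\tau a(z)$. Therefore
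\[
c\le\lambda+\tau b+6Gab+\tau a,\qquad1-c\le\lambda+2G(1-b)+3(1-a).
\]

(b) Reflect responses, fitted values and thresholds by $x\mapsto1-x$. This preserves \eqref{eq:H} and the bounds on $|V|$, which is all that was used above. It maps $J_\theta$ to $J_{1-\omega-\theta}$, where $1-\omega-\theta\in\Theta$, and it replaces $a,b,c$ by $1-a,1-b,1-c$. So (b) is (a) for the reflected model.
\end{proof}

\subsection{Error correction}

For disjoint sets $U,W\subseteq F$, let $e_\theta(U,W)$ be the smallest $e\ge0$ such that some $a\in K_\theta$ satisfies $1-a\le e$ on $U$ and $a\le e$ on $W$. It vanishes if $U$ or $W$ is empty. Let $\Theta^\circ=[4\omega,1-5\omega]$, so that $\theta\pm3\omega\in\Theta$ for $\theta\in\Theta^\circ$.

\begin{lemma}\label{lem:rules}
\begin{enumerate}
\item[(a)] If $\theta<\theta'$ are adjacent, then
\begin{align*}
e_{\theta'}(U,W_1\cup W_2)&\le3\Gamma\max\{\tau,e_\theta(U,W_1),e_{\theta'}(U,W_2)\},\\
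e_{\theta}(U_1\cup U_2,W)&\le3\Gamma\max\{\tau,e_\theta(U_1,W),e_{\theta'}(U_2,W)\}.
\end{align*}
\item[(b)] If $\theta,\theta'$ are adjacent, in either order, then $e_{\theta'}(U,W)\le3\Gamma\max\{\tau,e_\theta(U,W)\}$.
\item[(c)] If $\theta\in\Theta^\circ$ and $e_{\vartheta}(U,W)\le e$ for $\vartheta\in\{\theta-3\omega,\theta,\theta+3\omega\}$, then
\[
e_\theta(U,W)\le3\Gamma\lambda+(4\Gamma\tau+8\Gamma^3e)\,e .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) If the two errors on the right are at most $e$, the corresponding part of Lemma \ref{lem:gate} gives an error of at most $\lambda+2\tau+2\Gamma e\le3\Gamma\max\{\tau,e\}$.

(b) Take $W_2=\emptyset$ or $U_1=\emptyset$ in (a).

(c) Apply Lemma \ref{lem:gate}(a) at $(\theta-3\omega,\theta)$ and at $(\theta,\theta+3\omega)$. This gives $c_1\in K_\theta$ and $c_2\in K_{\theta+3\omega}$ with
\[
c_i\le\lambda+2\tau e+\Gamma e^2\ \text{ on }W,\qquad1-c_i\le\lambda+2\Gamma e\ \text{ on }U .
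\]
Lemma \ref{lem:gate}(b), applied to $c_1$ and $c_2$, gives $c\in K_\theta$ with
\begin{align*}
c&\le\lambda+2\Gamma(\lambda+2\tau e+\Gamma e^2)&&\text{on }W,\\
1-c&\le\lambda+2\tau(\lambda+2\Gamma e)+\Gamma(\lambda+2\Gamma e)^2&&\text{on }U .
\end{align*}
Since $(\lambda+2\Gamma e)^2\le2\lambda^2+8\Gamma^2e^2$, both right-hand sides are at most $3\Gamma\lambda+4\Gamma\tau e+8\Gamma^3e^2$.
\end{proof}

Parts (a) and (b) increase the error by a constant factor, and part (c) brings it back down. We can therefore pass from pairs of points to pairs of sets, as in the lattice form of the Stone--Weierstrass theorem, with a bound that does not depend on the size of the sets. Write $z\rhd z'$ if $f(z)-f(z')>5\omega$ for some $f\in M$.

\begin{lemma}\label{lem:sets}
Suppose that $z\rhd z'$ for all $z\in U$ and $z'\in W$. Then for every integer $i\ge0$,
\[
e_\theta(U,W)\le6\Gamma\lambda+2^{-i}\qquad\text{for }\theta\in[(4+3i)\omega,\,1-(5+3i)\omega].
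\]
\end{lemma}
\begin{proof}
Call a pair of disjoint subsets of $F$ \emph{good} if its error satisfies $e_\theta\le\tau$ for all $\theta\in\Theta^\circ$. We claim that a pair is good as soon as $e_\theta\le3\Gamma\tau$ for one $\theta\in\Theta^\circ$. Indeed, Lemma \ref{lem:rules}(b) then gives $e_{\theta\pm3\omega}\le9\Gamma^2\tau$, and Lemma \ref{lem:rules}(c) gives
\[
e_\theta\le3\Gamma\lambda+(4\Gamma\tau+72\Gamma^5\tau)\,9\Gamma^2\tau\le\tau/2+684\,\Gamma^7\tau^2\le\tau .
\]
Consequently $e_{\theta'}\le3\Gamma\tau$ at every adjacent $\theta'\in\Theta^\circ$, and the argument can be repeated there. This reaches all of $\Theta^\circ$. To see it, let $\theta\le\tilde\theta\le\theta+\omega$ lie in $\Theta^\circ$. At least one of $\theta+4\omega$ and $\tilde\theta-4\omega$ lies in $\Theta^\circ$, whose length exceeds $8\omega$, and it is adjacent to both points. The claim follows.

Let $f(z)-f(z')>5\omega$ and $\theta=\max\{f(z'),4\omega\}$. Then $\theta\in\Theta^\circ$, $f_\theta(z)=1$ and $f_\theta(z')=0$, so $(\{z\},\{z'\})$ is good. By Lemma \ref{lem:rules}(a) and the claim, if $(U',W_1)$ and $(U',W_2)$ are good, then so is $(U',W_1\cup W_2)$. The same holds for unions in the first argument. By induction, $(\{z\},W)$ is good for every $z\in U$, and hence $(U,W)$ is good.

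We finish by induction on $i$, the case $i=0$ being trivial. If $\theta$ lies in the interval for $i+1$, then $\theta$ and $\theta\pm3\omega$ lie in the interval for $i$. Lemma \ref{lem:rules}(c) applies with $e=\min\{\tau,6\Gamma\lambda+2^{-i}\}$. Since $4\Gamma\tau+8\Gamma^3\tau\le1/2$, it yields $e_\theta(U,W)\le3\Gamma\lambda+e/2\le6\Gamma\lambda+2^{-i-1}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:local}]
Let $\mu$ have support $F$, and let $g:F\to[0,1]$ satisfy
\begin{equation}\label{eq:sep}
g(z)>g(z')\quad\Longrightarrow\quad z\rhd z' .
\end{equation}
We first approximate $g$. Put $n=1/\omega$ and $y=\omega\lfloor g/\omega\rfloor$. Let $m$ satisfy \eqref{eq:H} for the sample with covariate distribution $\mu$ and responses $y(z)$.

For $4\le j\le n-5$ let $U_j=\{z\in F:y(z)>j\omega\}$ and $i_j=\lfloor\min\{j-4,n-5-j\}/3\rfloor$. By \eqref{eq:sep}, Lemma \ref{lem:sets} applies to $(U_j,F\setminus U_j)$. An affine function has the same infimum over a set as over its closed convex hull, so
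\[
\inf_{f\in M}\mu(|f_{j\omega}-\one_{U_j}|)\le6\Gamma\lambda+2^{-i_j}.
\]
We have $\{y\ge\eta\}=U_j$ for $\eta$ in the interior of $J_{j\omega}$, and $|V|\le1$. Hence \eqref{eq:H} gives
\[
\mu\Big(\int_{J_{j\omega}}S_{\eta,1}(m,y)\diff\eta\Big)\le\omega\,(6\Gamma\lambda+2^{-i_j}+\beta).
\]
Sum over $j$ and use $\sum_j2^{-i_j}\le12$. The remaining thresholds in $[0,1]$ have measure $8\omega$. By \eqref{eq:V},
\[
\frac{\kappa}{p+1}\,\mu(|m-y|^{p+1})\le\mu\Big(\int_0^1S_{\eta,1}(m,y)\diff\eta\Big)\le6\Gamma\lambda+\beta+20\omega .
\]
Since $|y-g|\le\omega$, we conclude that
\begin{equation}\label{eq:approx}
\mu(|m-g|^{p+1})\le C(\beta+\omega).
\end{equation}

Now let $z\rhd z'$. Apply \eqref{eq:approx} with $\mu$ uniform on $\{z,z'\}$, $g(z)=1$ and $g(z')=0$. If $c_0$ is small enough, we obtain $m(z)-m(z')>1/2$. Thus, for any two points, $\sup_{f\in M}(f(z)-f(z'))$ is either at most $5\omega$ or larger than $1/2$. In other words, $z\preceq z'$ in the sense of \eqref{eq:order} if and only if $z\rhd z'$ fails. Since $10\omega\le1/2$, the relation $\preceq$ is transitive. It also follows that $f\le f^*\le f+5\omega$. Finally, every $g\in\Iso(\preceq)$ satisfies \eqref{eq:sep}, and hence \eqref{eq:approx}.
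\end{proof}

\section{Functionals of elicitation complexity two}\label{sec:two}

\subsection{General results}

We now consider the pairs in Examples \ref{ex:var} and \ref{ex:es} with the losses \eqref{eq:class2}. Constants depend at most on $\alpha$. For two preorders on $\Z$, let
\[
N(\preceq_1,\preceq_2)=\{g:\Z\to\A\ :\ g_i\text{ is increasing for }\preceq_i,\ i=1,2\}.
\]
We call this a \emph{nested model} if $z\preceq_1z'$ implies $z\sim_2z'$. We call it a \emph{partition model} if $\preceq_1$ and $\preceq_2$ are the same equivalence relation, in which case it consists of all functions $\Z\to\A$ that are constant on each class. For instance, an increasing mean with a constant variance is a nested model, and so is an unrestricted mean with an increasing variance. The constraint of \citet{MZ2021} corresponds to an order $\preceq_1$ and its reverse $\preceq_2$. It is not nested once two distinct points are comparable.

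\begin{theorem}\label{thm:two}
Let $M\subseteq\A^{\Z}$ contain all constant functions $\Z\to\A$, and let $\delta(M)$ be its defect for the losses \eqref{eq:class2}.
\begin{enumerate}
\item[(a)] For $(\E,\var)$, with $\A=[0,1]^2$, there is a nested model $N$ with $d(M,N)\le C\delta(M)^{1/72}$. Conversely, $\delta(M)\le Cd(M,N)$ for every nested model $N$.
\item[(b)] For $(q_\alpha,\ES_\alpha)$, with $\A=\{x:0\le-x_2\le x_1\le1\}$, there is a partition model $N$ with $d(M,N)\le C\delta(M)^{1/72}$. Conversely, $\delta(M)\le Cd(M,N)$ for every partition model $N$.
\end{enumerate}
\end{theorem}

To treat both cases together, we call a model \emph{admissible} if it is nested in case (a) and a partition model in case (b). The converse statements follow from Lemma \ref{lem:lip} and the next proposition, whose proof uses the sequential optimization of \citet[Proposition 3.1]{MZ2021}.

\begin{proposition}\label{prop:suff}
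In an admissible model $N$, every sample has a fit that minimizes the expectations of $S_{\eta,1}$ and $S_{\eta,2}$ for all $\eta\in\R$. In particular, $\delta(N)=0$.
\end{proposition}
\begin{proof}
The preorder $\preceq_1$ only relates points in the same class of $\sim_2$. Obtain $\hat g_1$ by applying Proposition \ref{prop:JMZ} to each class separately. On each class it minimizes the total of every $S_{\eta,1}$, and hence the total of $L$. For $g\in N$, the indicator $\one\{g_2\le\eta\}$ is constant on each class. So replacing $g_1$ by $\hat g_1$ does not increase the expectation of $S_{\eta,2}$.

With $\hat g_1$ fixed, and up to a term that does not involve $g_2$, the loss $S_{\eta,2}$ is the elementary loss for the mean with threshold $-\eta$, fit $-g_2$ and response $-L(\hat g_1(Z),Y)$. Proposition \ref{prop:JMZ}, for the reversed preorder, gives a $\preceq_2$-increasing function $\hat g_2:\Z\to I$ that is optimal for all $\eta$.

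It remains to check that $\hat g$ takes values in $\A$ in case (b). On a cell with observations, $\hat g_2$ is the cell average of $L(\hat g_1(Z),Y)$ truncated to $I$, which is at least $-\hat g_1$. On the other cells we may set $\hat g=(0,0)$.
\end{proof}

Apart from its last paragraph, this proof also applies to nested models for $(q_\alpha,\ES_\alpha)$. However, the resulting fit may take values that no distribution attains. The restriction $x_2\ge-x_1$ is what separates case (b) from case (a).

\subsection{Decoupling the components}

A general model may tie its two components together in any way. We show that a small defect rules this out. Let $M$ be as in Theorem \ref{thm:two}, and let $M_i=\{g_i:g\in M\}$. Throughout this subsection, $\delta(M)<\delta\le1$, and $\delta^{1/4}\le\varepsilon_0$ in case (b).

Taking $k_2=0$ and responses in $[0,1]$ shows that $\delta(M_1)\le\delta(M)$. Let $\preceq_1$ be the preorder that Theorem \ref{thm:one} assigns to $M_1$. The next lemma says that the first component can be moved within $\Iso(\preceq_1)$ at almost no cost to the second.

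\begin{lemma}\label{lem:move}
Let $t,t'\in\Iso(\preceq_1)$ and $r:\Z\to I$ be such that $(t,r)$ and $(t',r)$ take values in $\A$. For every $\mu$ and every $g\in M$, there is $m\in M$ with
\begin{align*}
\mu(|m_1-t|)&\le C\delta^{1/6},\\
\mu((m_2-r)^2)&\le\mu((g_2-r)^2)+C\mu(|g_1-t'|)+C\delta^{1/6}.
\end{align*}
\end{lemma}
\begin{proof}
Consider the sample with covariate distribution $\mu$ and conditional distributions $Q_{t(z),r(z)}$, and let $m$ be $\delta$-optimal for it. Write $D(f)$ for the function whose value at $z$ is the excess loss of $f(z)$ under $Q_{t(z),r(z)}$. The first loss, and the second loss together with \eqref{eq:decomp}, give
\begin{align}
\mu(D(m_1))&\le\inf_{f\in M_1}\mu(D(f))+C\delta,\label{eq:first}\\
\mu((m_2-r)^2)&\le\mu((g_2-r)^2)+2\mu(D(g_1))+2\delta.\label{eq:second}
\end{align}

In case (b), take $\varepsilon=\delta^{1/4}$ in Example \ref{ex:es}. By \eqref{eq:flat}, \eqref{eq:first} and Theorem \ref{thm:one}(b) with $p=0$, we have $\varepsilon\mu(|m_1-t|)\le C\delta^{1/2}$. Moreover, $D(g_1)\le D(t')+|g_1-t'|\le\varepsilon+|g_1-t'|$. Together with \eqref{eq:second}, this proves both bounds.

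In case (a), we have $D(f)=(f-t)^2$, and we move in $n=\lceil\delta^{-1/6}\rceil$ steps. Put $t^j=t'+(j/n)(t-t')\in\Iso(\preceq_1)$ and $m^0=g$. For $j\ge1$, let $m^j$ be $\delta$-optimal for the sample built from $(t^j,r)$. By \eqref{eq:first} and Theorem \ref{thm:one}(b) with $p=1$,
\[
\mu((m_1^j-t^j)^2)\le C\delta^{1/3},\qquad j=1,\dots,n .
\]
By \eqref{eq:second} with the competitor $m^{j-1}$,
\[
\mu((m_2^j-r)^2)-\mu((m_2^{j-1}-r)^2)\le4\mu((m_1^{j-1}-t^{j-1})^2)+4/n^2+2\delta .
\]
The right-hand side is at most $4\mu(|g_1-t'|)+C\delta^{1/3}$ for $j=1$, and at most $C\delta^{1/3}$ for $j\ge2$. Sum over $j$ and take $m=m^n$.
\end{proof}

\begin{proposition}\label{prop:product}
There is a preorder $\preceq_2$, not depending on $\delta$, with $d(M,N(\preceq_1,\preceq_2))\le C\delta^{1/72}$.
\end{proposition}
\begin{proof}
Let $g\in M$ and $\mu$ be given. Apply Lemma \ref{lem:move} with $r=g_2$, $t\equiv1$ and $t'=g_1^*$ from Theorem \ref{thm:one}(a). This is allowed because $g_1^*\ge g_1$. We obtain $\tilde g\in M$ with
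\begin{equation}\label{eq:tilde}
\mu(|\tilde g_1-1|)\le C\delta^{1/6},\qquad\mu((\tilde g_2-g_2)^2)\le C\delta^{1/6}.
\end{equation}

We use this to bound the defect of $M_2$ as a model for the mean on $I$. Take a sample with responses in $I$, covariate distribution $\mu$ and conditional means $r(z)$. Loss differences for the mean depend on the sample only through $\mu$ and $r$. Let $m\in M$ be $\delta$-optimal for the sample with covariate distribution $\mu$ and conditional distributions $Q_{1,r(z)}$. For all $g\in M$ and $0\le k\le1$, equations \eqref{eq:decomp} and \eqref{eq:tilde} give
\[
\mu(B_k(m_2,r))\le\mu(B_k(\tilde g_2,r))+\mu(D(\tilde g_1))+\delta\le\mu(B_k(g_2,r))+C\delta^{1/12},
\]
because $B_k$ is $1$-Lipschitz and $D(\tilde g_1)\le|\tilde g_1-1|$. Hence $\delta(M_2)\le C\delta^{1/12}$. The model $M_2$ contains all constants in $I$. Let $\preceq_2$ be the preorder that Theorem \ref{thm:one}, translated to $I$, assigns to it. Both errors in that theorem are at most $C\delta^{1/36}$.

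Put $N=N(\preceq_1,\preceq_2)$. For $g\in M$, the majorants from Theorem \ref{thm:one}(a) form a pair $(g_1^*,g_2^*)\in N$ at uniform distance at most $C\delta^{1/36}$ from $g$. Conversely, let $(t,r)\in N$ and $\mu$ be given. By Theorem \ref{thm:one}(b) there is $g\in M$ with $\mu((g_2-r)^2)\le C\delta^{1/36}$. By \eqref{eq:tilde}, the same bound holds for $\tilde g_2$ with a larger $C$. Lemma \ref{lem:move}, applied to $\tilde g$ with $t'\equiv1$, gives $m\in M$ with $\mu(|m_1-t|)\le C\delta^{1/6}$ and $\mu((m_2-r)^2)\le C\delta^{1/36}$. Thus $\mu(|m-(t,r)|)\le C\delta^{1/72}$.
\end{proof}

\subsection{Simultaneously optimal solutions}

It remains to decide which pairs of preorders can occur. Samples on two covariate values suffice for this.

\begin{lemma}\label{lem:gap}
There is $\delta_1>0$, depending at most on $\alpha$, such that every model $N=N(\preceq_1,\preceq_2)$ with $\delta(N)<\delta_1$ is admissible.
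\end{lemma}
\begin{proof}
We exclude two configurations of points $z,z'$. For each, we give a sample on $\{z,z'\}$ and two competitors in $N$, one for the first loss and one for the second. We show that no $(m(z),m(z'))\in\A^2$ obeying the relevant order constraint is as good as both. The larger of the two loss differences is then a positive continuous function on a compact set. Only finitely many such functions occur, and they do not otherwise depend on $N$. We take $\delta_1$ to be the smallest of their minima.

\medskip\noindent
\textbf{Case 1:} $z\preceq_1z'$, but not $z\sim_2z'$. Write $\{u,v\}=\{z,z'\}$ in such a way that $v\preceq_2u$ fails. Put
\[
t_z=1,\qquad t_{z'}=1/2,\qquad r_v=\max I,\qquad r_u=r_v-1/2 .
\]
Use the conditional distributions $Q_{t_u,r_u}$ and $Q_{t_v,r_v}$, and give $u$ a small positive weight $\mu(u)$, depending only on $\alpha$.

Let $g_1\equiv t_u$, and let $g_2$ equal $r_v$ on $\{w:v\preceq_2w\}$ and $r_u$ elsewhere. Then $g\in N$. Since $h_1(r_v)=0$, the right-hand side of \eqref{eq:decomp} with $k=1$ vanishes for $g$ at both points. If $m$ is as good as $g$ for the second loss, it vanishes for $m$ too. This forces $m_2(u)=r_u$, and then $m_1(u)=t_u$ because $h_1(r_u)>0$.

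The constraint $m_1(z)\le m_1(z')$ now implies $|m_1(v)-t_v|\ge1/2$. So the excess loss of $m_1$ at $v$ is at least a positive constant. The constant fit $(t_v,r_v)$ has excess loss zero at $v$ and at most one at $u$. For small $\mu(u)$, it is strictly better than $m$ for the first loss.

\medskip\noindent
\textbf{Case 2:} The pair is $(q_\alpha,\ES_\alpha)$, and $z\preceq_2z'$, but not $z'\preceq_1z$. Let the response be $0$ at $z$ and $1$ at $z'$, and let $\mu(z)=\alpha/4$. The function $w\mapsto(\one\{z'\preceq_1w\},0)$ lies in $N$ and has first loss zero. If $m$ is as good, then $m_1(z)=0$. Since $m(z)\in\A$, this gives $m_2(z)=0$, and the order constraint gives $m_2(z')=0$. Hence the second loss of $m$ is zero. But the expected second loss of the constant fit $(1,-1)$ is
\[
\E_PL(1,Y)+1/2=\mu(z)/\alpha-1/2<0 .
\]

If $\delta(N)<\delta_1$, neither case occurs. The absence of Case 1 means that $N$ is nested. For $(q_\alpha,\ES_\alpha)$, the absence of Case 2 shows in addition that $z\preceq_2z'$ implies $z'\preceq_1z$, and hence $z\sim_2z'$. So $\preceq_2$ is an equivalence relation, and it coincides with $\preceq_1$.
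\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
The converse statements were proved above. Since $d\le2$, we may assume that $\delta(M)$ is below a small constant. Letting $\delta\downarrow\delta(M)$ in Proposition \ref{prop:product} gives $d(M,N)\le C\delta(M)^{1/72}$ for $N=N(\preceq_1,\preceq_2)$. By Lemma \ref{lem:lip}, $\delta(N)\le C\delta(M)^{1/72}<\delta_1$. By Lemma \ref{lem:gap}, $N$ is admissible.
\end{proof}

In particular, we obtain a classification for exact simultaneous optimality, the property studied by \citet{MZ2021}.

\begin{corollary}\label{cor:exact}
Let $\A$ be as in Theorem \ref{thm:two}. Let $M\subseteq\A^{\Z}$ contain the constant functions and be closed in the topology of pointwise convergence. The following are equivalent.
\begin{enumerate}
\item[(i)] Every sample has a fit in $M$ that minimizes the expectations of $S_{\eta,1}$ and $S_{\eta,2}$ for all $\eta\in\R$.
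\item[(ii)] $M$ is a nested model in the case of $(\E,\var)$, or a partition model in the case of $(q_\alpha,\ES_\alpha)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Proposition \ref{prop:suff} shows that (ii) implies (i). If (i) holds, then $\delta(M)=0$, so $d(M,N)=0$ for an admissible $N$. Each of the two models then lies in the pointwise closure of the other, and both are closed.
\end{proof}

\section{Consequences and examples}\label{sec:examples}

Because the bounds do not depend on $\Z$, they give a common lower bound on the defect of many models of finite capacity, however large that capacity is.

\begin{corollary}\label{cor:vc}
There is $\delta_0>0$, depending only on the functional, with the following properties.
\begin{enumerate}
\item[(a)] Let $M$ be as in Theorem \ref{thm:one}, and let the sets $\{f\ge1/2\}$, $f\in M$, have VC dimension $v<\infty$. Suppose that there are $16v$ points such that, for every ordered pair $z\ne z'$ among them, some $f\in M$ has $f(z)-f(z')>1/2$. Then $\delta(M)>\delta_0$.
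\item[(b)] Let $M$ be as in Theorem \ref{thm:two}(b), and let the sets $\{g_1\ge1/2\}$, $g\in M$, have VC dimension $v<\infty$. If $\delta(M)\le\delta_0$, then the partition in that theorem has fewer than $16v$ cells.
\end{enumerate}
\end{corollary}
\begin{proof}
Choose $\delta_0$ such that $\delta(M)\le\delta_0$ makes the distance in the relevant theorem smaller than $1/16$. Suppose that the assertion fails, and put $n=16v$. In (a), the given $n$ points are pairwise incomparable for $\preceq$. In (b), choose $n$ points from distinct cells.

In both cases, every vector in $\{0,1\}^n$ is the restriction of a member of the approximating model, or of its first component. Taking $\mu$ uniform on the $n$ points, we see that it differs in at most $n/8$ places from the indicator of one of the sets in the statement. Let $H$ be the binary entropy function. By the lemma of \citet{Sauer1972},
\[
2^n\le\sum_{i\le n/16}\binom ni\sum_{j\le n/8}\binom nj\le2^{n(H(1/16)+H(1/8))}\le2^{0.9n},
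\]
a contradiction.
\end{proof}

Part (a) applies, with the same $\delta_0$, to affine functions on a Euclidean space truncated to $[0,1]$, to regression trees with at most a given number of leaves (at least two), and to unimodal functions on the line.

The next example shows that the assumption on constant functions cannot be dropped from Theorem \ref{thm:one}, even if isotonic models with pointwise bounds are allowed in the conclusion.

\begin{example}\label{ex:constants}
Let $\Z$ be infinite, let $n\ge2$, and let $M$ consist of all $f:\Z\to[0,1]$ with $|\{f\ge\eta\}|\le2^{n(1-\eta)}$ for all $\eta\in(0,1]$. We claim that $\delta(M)\le2/n$, while $d(M,N)\ge1/4$ for every model $N$ that is closed under pointwise maxima.

Fix a sample, and put $R_\eta(A)=-\E_P\one\{Z\in A\}V(\eta,Y)$. Up to a constant, the expected elementary loss of $f$ is $-R_\eta(\{f\ge\eta\})$. For $\eta\in(0,1]$, let $R^*(\eta)$ be the maximum of $R_\eta(A)$ over $|A|\le2^{n(1-\eta)}$, and put $R^*=0$ on $(1,\infty)$. Then $R^*$ is decreasing with values in $[0,1]$. For $1\le j\le n$ let $A_j$ attain $R^*(j/n)$. Each $z\in A_j$ has $R_\eta(\{z\})\ge R_{j/n}(\{z\})\ge0$ for $\eta\le j/n$.

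Let $m(z)$ be the largest $(j-1)/n$ with $z\in A_j$, or zero if there is none. If $2\le j\le n$ and $(j-2)/n<\eta\le(j-1)/n$, then $\{m\ge\eta\}=\bigcup_{i\ge j}A_i$ has fewer than $2^{n-j+1}\le2^{n(1-\eta)}$ elements. For larger $\eta$ it is empty. Thus $m\in M$, and $R_\eta(\{m\ge\eta\})\ge R^*(\eta+2/n)$ for all $\eta\in(0,1]$. For every loss \eqref{eq:class1}, the fit $m$ is therefore optimal up to
\[
\int_0^1\big(R^*(\eta)-R^*(\eta+2/n)\big)\diff\eta\le2/n .
\]

On the other hand, $M$ contains the indicator of every point. If $d(M,N)<1/4$ and $N$ is closed under maxima, then for every finite set $F$ some member of $N$ exceeds $3/4$ on $F$. Every member of $M$ vanishes outside at most $2^n$ points. The uniform distribution on a large $F$ gives a contradiction.
\end{example}

\begin{example}\label{ex:rates}
Let $\Z$ have $n\ge2$ points, and let $M$ consist of the constant $1$ and all $f:\Z\to[0,1]$ that vanish somewhere. Changing an optimal unrestricted fit to zero at a point of smallest weight shows that $\delta^*(M)\le1/n$. Under the uniform distribution, the constant $1/2$ has distance at least $1/(2n)$ from $M$. So the rate in Corollary \ref{cor:murphy} is optimal.

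For the mean, let $\Z$ be one point and $M=\{0,1/n,\dots,1\}$. Rounding the sample mean shows that $\delta(M)\le1/(8n^2)$, while $d(M,[0,1])=1/(2n)$. So the exponent in the bound on $d$ in Theorem \ref{thm:one} cannot exceed $1/2$ for the mean.
\end{example}

We have not tried to optimize the constants, and the optimal exponents in Theorems \ref{thm:one} and \ref{thm:two} remain open.

\begin{thebibliography}{99}

\bibitem[Barlow et~al.(1972)]{Barlow1972}
R.~E. Barlow, D.~J. Bartholomew, J.~M. Bremner, and H.~D. Brunk.
\emph{Statistical Inference under Order Restrictions}. Wiley, 1972.

\bibitem[Br\"ummer and du~Preez(2013)]{Brummer2013}
N.~Br\"ummer and J.~du~Preez.
The PAV algorithm optimizes binary proper scoring rules. arXiv:1304.2331, 2013.

\bibitem[Ehm et~al.(2016)]{Ehm2016}
W.~Ehm, T.~Gneiting, A.~Jordan, and F.~Kr\"uger.
Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings.
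\emph{J. R. Stat. Soc. Ser. B}, 78:505--562, 2016.

\bibitem[Fissler and Ziegel(2016)]{Fissler2016}
T.~Fissler and J.~F. Ziegel.
Higher order elicitability and Osband's principle.
\emph{Ann. Statist.}, 44:1680--1707, 2016.

\bibitem[Freund and Schapire(1996)]{Freund1996}
Y.~Freund and R.~E. Schapire.
Game theory, on-line prediction and boosting.
In \emph{Proceedings of the Ninth Annual Conference on Computational Learning Theory}, pages 325--332, 1996.

\bibitem[Frongillo and Kash(2021)]{Frongillo2021}
R.~Frongillo and I.~A. Kash.
Elicitation complexity of statistical properties.
\emph{Biometrika}, 108:857--879, 2021.

\bibitem[Gneiting(2011)]{Gneiting2011}
T.~Gneiting.
Making and evaluating point forecasts.
\emph{J. Amer. Statist. Assoc.}, 106:746--762, 2011.

\bibitem[Gopalan et~al.(2022)]{Gopalan2022}
P.~Gopalan, A.~T. Kalai, O.~Reingold, V.~Sharan, and U.~Wieder.
Omnipredictors. In \emph{Innovations in Theoretical Computer Science}, 2022.

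\bibitem[Hu et~al.(2024)]{Hu2024}
L.~Hu, K.~Tian, and C.~Yang.
Omnipredicting single-index models with multi-index models. arXiv:2411.13083, 2024.

\bibitem[Jordan et~al.(2019)]{Jordan2019}
A.~I. Jordan, A.~M\"uhlemann, and J.~F. Ziegel.
Optimal solutions to the isotonic regression problem. arXiv:1904.04761, 2019.

\bibitem[Kirisits et~al.(2019)]{Kirisits2019}
C.~Kirisits, E.~Setterqvist, and O.~Scherzer.
Invariant $\varphi$-minimal sets and total variation denoising on graphs. arXiv:1807.10514, version of 2019.

\bibitem[Kruglyak and Setterqvist(2016)]{Kruglyak2016}
N.~Kruglyak and E.~Setterqvist.
Discrete taut strings and real interpolation.
\emph{J. Funct. Anal.}, 270:671--704, 2016.

\bibitem[Moore and Shannon(1956)]{Moore1956}
E.~F. Moore and C.~E. Shannon.
Reliable circuits using less reliable relays.
\emph{J. Franklin Inst.}, 262:191--208, 1956.

\bibitem[M\"uhlemann and Ziegel(2021)]{MZ2021}
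A.~M\"uhlemann and J.~F. Ziegel.
Isotonic regression for functionals of elicitation complexity greater than one. arXiv:2106.15369, 2021.

\bibitem[Patton(2020)]{Patton2020}
A.~J. Patton.
Comparing possibly misspecified forecasts.
\emph{J. Bus. Econom. Statist.}, 38:796--809, 2020.

\bibitem[Sauer(1972)]{Sauer1972}
N.~Sauer.
On the density of families of sets.
\emph{J. Combin. Theory Ser. A}, 13:145--147, 1972.

\bibitem[von Neumann(1956)]{vonNeumann1956}
J.~von Neumann.
Probabilistic logics and the synthesis of reliable organisms from unreliable components.
In \emph{Automata Studies}, pages 43--98. Princeton University Press, 1956.

\bibitem[Ziegel et~al.(2020)]{Ziegel2020}
J.~F. Ziegel, F.~Kr\"uger, A.~Jordan, and F.~Fasciati.
Robust forecast evaluation of expected shortfall.
\emph{J. Financ. Econom.}, 18:95--120, 2020.

\end{thebibliography}

\end{document}
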